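# Minimum information copulas under a fixed Kendall's τ matrix: a sharp uniqueness threshold in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence among several variables is often reported only through pairwise rank correlations. The minimum information principle selects the compatible copula that is closest to independence. For Kendall's τ this is a non-convex problem, whose solution is known to be unique in two dimensions. We study it for a full $d\times d$ Kendall matrix $T$. A solution exists exactly when $T$ is interior to the cut polytope, and every solution has constant relative local dependence in each pair of variables.

Our main result determines how weak the dependence must be to guarantee uniqueness: the largest admissible bound on the absolute correlations is asymptotic to $2/(3d)$. For large $d$ and correlations of order $1/d$, the solution is unique if the least eigenvalue of $T$ exceeds $1/3$ by a fixed margin. If all correlations equal $-\gamma/d$, with $\gamma$ fixed and slightly above $2/3$, then for large $d$ there are exponentially many solutions, none of them exchangeable. Uniqueness also fails for some $T$ in every dimension $d\ge4$.

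## 1 Introduction

An analyst who models many dependent quantities rarely knows their copula. Usually only a matrix of rank correlations is available, and a rule is needed to choose among the copulas that reproduce it. Meeuwissen and Bedford [13] proposed choosing the one with the least information. For Spearman's ρ and other linear constraints, strict convexity makes this choice unambiguous [3, 15].

Sukeda and Sei [19] considered Kendall's τ, which is quadratic in the copula. For bivariate checkerboard copulas, they showed that the optimizer has a constant pseudo log odds ratio. They proved uniqueness for small τ, conjectured it for all τ, and asked for a theory in higher dimensions. Without the grid, the bivariate optimizer is the Frank copula [20]. The same variational problem governs Mallows permutations, and its uniqueness was established in that setting [10, 17, 18].

Thus non-convexity does no harm to the continuous bivariate problem. The known bivariate examples of non-uniqueness use longer patterns [10] (see also [5]) or a non-uniform reference measure [4]. In dimension $d$, McNeil, Nešlehová and Smith [12] identified the attainable Kendall matrices, answering a question of Hofert and Koike [9]. We know of no published result on whether such a matrix determines a least informative copula when $d\ge3$.

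### 1.1 Our contribution

We optimize over all $d$-dimensional copula densities, with every pairwise τ prescribed.

First, we determine when a solution exists and derive its form (Theorem 1). This extends the local dependence property of [19, 21] to every dimension.

Second, we find the asymptotically sharp version of "unique when τ is small". Let $r_d$ be the supremum of those $r$ for which there is exactly one solution whenever all correlations lie in $[-r,r]$. We prove that
$$r_d=\frac{2+o(1)}{3d}.$$
The corresponding radius for existence is $(1+o(1))/d$. The lower bound on $r_d$ follows from a spectral criterion (Theorem 2). For the upper bound, we show that just beyond the threshold, grouping the variables into pairs costs less information than treating them symmetrically, even when all prescribed correlations are equal (Theorem 3).

Third, we show that symmetry breaking already occurs with four variables (Theorem 4).

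### 1.2 Paper organization

Section 2 collects the preliminaries. Section 3 presents the problem and the main results. Section 4 compares the two rank correlations, and Section 5 discusses related models and open questions. Two longer proofs are given in the appendices.

## 2 Rank correlations and minimum information copulas

### 2.1 Copulas and information

A *copula density* is a probability density $c$ on $[0,1]^d$ with uniform one-dimensional marginals. We write $c_{ij}$ and $C_{ij}$ for its bivariate marginal densities and distribution functions. It is *exchangeable* if it is invariant under permutations of the coordinates.

For densities on the cube, put $I(f)=\int f\log f$ and $D(f\|g)=\int f\log(f/g)$. Deleting coordinates does not increase $I$. We often use the variational inequality
$$D(f\|g)\ge\int\varphi f-\log\int e^{\varphi}g. \tag{1}$$
The supremum of the right side over continuous $\varphi$ equals the left side. This remains true for general probability measures, with $D=\infty$ when absolute continuity fails.

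### 2.2 Dependence measures

Throughout, $X'$ is an independent copy of $X$. We write $p(u)=\sqrt3(2u-1)$ and $p_i=p(x_i)$.

**Definition 1.** If $X$ has density $f$, its Kendall matrix $T(f)$ has entries
$$\tau_{ij}=\mathbb E[\operatorname{sgn}(X_i-X_i')\operatorname{sgn}(X_j-X_j')].$$
If $f$ is a copula density, its Spearman matrix $R(f)$ has entries $\rho_{ij}=\mathbb E[p(X_i)p(X_j)]$.

**Lemma 1.** *If $f$ is a density on the cube with $I(f)<\infty$, then its copula $c$ satisfies $T(c)=T(f)$ and $I(c)\le I(f)$.*

*Proof.* The probability integral transform preserves the signs almost surely. It also gives $I(f)=I(c)+\sum_iI(f_i)$, where the $f_i$ are the marginals. ∎

For integrable functions on the square, define
$$B(f,g)=\iint\operatorname{sgn}(u-u')\operatorname{sgn}(v-v')f(u,v)g(u',v').$$
Then $\tau_{ij}=B(c_{ij},c_{ij})$ and $|B(f,g)|\le\|f\|_1\|g\|_1$. For a copula density, $B(f,c_{ij})=\int fg_{ij}$, where
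$$g_{ij}=1-2x_i-2x_j+4C_{ij}(x_i,x_j).$$

Hoeffding's decomposition [7] of the sign kernel is
$$\operatorname{sgn}(u-u')=(2u-1)-(2u'-1)+k(u,u'),\qquad k(u,u')=\sum_{m\ge1}\frac{2\sin2\pi m(u-u')}{\pi m}. \tag{2}$$
The kernel $k$ has mean zero in each argument, and $\iint k^2=1/3$. Hence, for $i\ne j$,
$$\tau_{ij}=\tfrac23\rho_{ij}+q_{ij},\qquad q_{ij}=\mathbb E[k(X_i,X_i')k(X_j,X_j')]=B(c_{ij}-1,c_{ij}-1). \tag{3}$$
We also use the statistic $S=\sum_i\operatorname{sgn}(X_i-X_i')$, which satisfies
$$\mathbb ES^2=d+\sum_{i\ne j}\tau_{ij}. \tag{4}$$

## 3 The proposed copula

### 3.1 Problem setting and notations

Let $T=(t_{ij})$ be symmetric with unit diagonal. We consider
$$(\mathrm P)\qquad\text{minimize } I(c)\quad\text{over copula densities with } I(c)<\infty\text{ and }T(c)=T.$$
By Lemma 1, a solution is also optimal among all densities on the cube with Kendall matrix $T$.

The sets $\{I\le L\}$ are weakly compact, and $I$ is lower semicontinuous. The map $T(\cdot)$ is weakly continuous on these sets because ties have probability zero. Thus (P) has a solution whenever it is feasible.

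We write $E_d$ for the identity matrix. The *cut polytope* is
$$\mathcal T_d=\operatorname{conv}\{\sigma\sigma^\top:\sigma\in\{-1,1\}^d\},$$
viewed in the space of off-diagonal entries.

### 3.2 Main result 1: existence and constant relative local dependence

**Theorem 1.** *Let $d\ge2$. Problem (P) has a solution if and only if $T$ is interior to $\mathcal T_d$. Every solution is smooth and positive, and for some real numbers $\theta_{ij}$ it satisfies*
$$c(x)=c(0)\exp\Big\{-4\sum_{i<j}\theta_{ij}\big(x_i+x_j-2C_{ij}(x_i,x_j)\big)\Big\}. \tag{5}$$
*In particular, $c_{ij}^{-1}\,\partial_i\partial_j\log c=8\theta_{ij}$ is constant for each pair $i<j$.*

For $d=2$, this ratio is the relative local dependence of [21].

*Proof. Existence.* Suppose that $X$ has a density $c$. Every orthant based at a Lebesgue density point of $\{c>0\}$ has positive mass. Therefore each sign pattern of $X-X'$ has positive probability, and $T(c)$ is interior to $\mathcal T_d$.

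For the converse we smooth the extremal mixtures of [12]. Choose a simplex in $\mathcal T_d$ with $T$ in its interior. To each point $T'$ of this simplex, assign a law of $\sigma$ that is affine in $T'$ and has $\mathbb E\sigma\sigma^\top=T'$. Set $X=V\sigma+\varepsilon N$, where $V$ is uniform on $[0,1]$, $N$ is uniform on $[0,1]^d$, and $V,N,\sigma$ are independent.

If $V-V'>\varepsilon$, the sign pattern of $X-X'$ is $\sigma$. If $V'-V>\varepsilon$, it is $-\sigma'$. Hence the Kendall matrix $T_\varepsilon(T')$ of $X$ converges uniformly to $T'$ as $\varepsilon\to0$. For small $\varepsilon$, Brouwer's theorem applied to $T'\mapsto T'+T-T_\varepsilon(T')$ gives a point with $T_\varepsilon(T')=T$. The corresponding density is bounded and has bounded support, so its copula is feasible by Lemma 1.

*Independence of the constraints.* Let $c$ be a solution, and put $\tilde g_{ij}=g_{ij}-\int g_{ij}c$. We claim that these functions are linearly independent in $L^2(c)$. Suppose that $g=\sum a_{ij}g_{ij}$ is constant a.e. on $\{c>0\}$. The derivative of an absolutely continuous function vanishes a.e. on each level set. Apply this first to $g$ in the variable $x_i$, and then to $\partial_ig$ in the variable $x_j$. It gives $4a_{ij}c_{ij}=0$ a.e. on $\{c>0\}$, so $a_{ij}=0$.

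*The stationary equation.* By this independence, we can choose $\theta$ so that
$$\ell=\log c-I(c)-2\sum_{i<j}\theta_{ij}\tilde g_{ij}$$
satisfies $\int\ell\tilde g_{ij}c=0$ for all pairs. Also $\int\ell c=0$.

Suppose that $\ell\le-\eta<0$ on a set of positive Lebesgue measure, where we allow $\ell=-\infty$. Let $f$ be the uniform density on this set. Note that $c$ is bounded there. The implicit function theorem gives smooth functions $a_{ij}(s)$, vanishing at zero, such that
$$c_s=(1-s)c+sf+c\sum_{i<j}a_{ij}(s)\tilde g_{ij}$$
is a density with Kendall matrix $T$ for small $s\ge0$. Its derivative $\dot c$ at zero satisfies $\int\dot c=\int\tilde g_{ij}\dot c=0$.

By convexity, $I(c_s)-I(c)\le\int(c_s-c)\log c_s$. Moreover, $c/2\le c_s\le2c+\|f\|_\infty$. Use the reverse Fatou lemma for the term containing $f$, and dominated convergence for the others. We obtain
$$\limsup_{s\downarrow0}\frac{I(c_s)-I(c)}s\le\int\dot c\log c=\int f\ell\le-\eta,$$
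which contradicts optimality.

Thus $\ell\ge0$ a.e. It follows that $c>0$, and then $\int\ell c=0$ forces $\ell=0$. This is (5). Its right side is continuous, and it gains one derivative over $c$, so $c$ is smooth. ∎

**Remark 1.** Problem (P) is solvable whenever $\max_{i\ne j}|t_{ij}|<1/d$. To see this, split the pairs into $d$ matchings, one possibly empty. For each matching, the matrix with entries $dt_{ij}$ on that matching and zero on the other pairs belongs to $\mathcal T_d$. Their average is $T$. On the other hand, (4) excludes a common correlation below $-1/(d-1)$.

### 3.3 Main result 2: uniqueness above the eigenvalue 1/3

**Theorem 2.** *For all $M,\delta>0$ there are $d_0$ and $K$ with the following property. If $d\ge d_0$ and*
$$\max_{i\ne j}|t_{ij}|\le M/d,\qquad\lambda_{\min}(T)\ge\tfrac13+\delta,$$
*then (P) has exactly one solution, and its information is at most $K$.*

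The proof constructs a density of the form (5) with Kendall matrix $T$. It shows that, among competitors of bounded information, divergence from this density dominates the non-convex part of the constraints. The details are in Appendix A.

### 3.4 Main result 3: symmetry breaks just below the eigenvalue 1/3

If all correlations equal $-\gamma/d$ with $\gamma>0$, the least eigenvalue tends to $1-\gamma$. For large $d$, Theorem 2 therefore covers every fixed $\gamma<2/3$.

**Theorem 3.** *There is $\gamma_0\in(2/3,1)$ such that the following holds for each $\gamma\in(2/3,\gamma_0)$. For some $a>0$ and all large $d$, problem (P) with $t_{ij}=-\gamma/d$ for all $i\ne j$ has at least $e^{ad}$ solutions. None of them is exchangeable.*

**Corollary 1.** $\lim_{d\to\infty}d\,r_d=2/3$.

*Proof.* If all $|t_{ij}|\le\gamma/d$ for $i\ne j$, then $\lambda_{\min}(T)\ge1-\gamma$. Theorem 2 gives the lower bound, and Theorem 3 gives the upper bound. ∎

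Theorem 3 follows from two estimates that agree to first order and differ at second order. Put
$$w=\frac{\pi^2}4\Big(\gamma-\frac23\Big).$$
In both propositions $w>0$ is small and fixed while $d\to\infty$. The terms $o(w^2)$ depend only on $w$.

**Proposition 1.** *If $dt_d\to-\gamma$, then for large $d$ there are copula densities $c^{(d)}$ with all correlations equal to $t_d$ and*
$$\limsup_d I(c^{(d)})/d\le w+\tfrac13w^2+o(w^2).$$

**Proposition 2.** *If the copula densities $c^{(d)}$ are exchangeable and $d\,\tau_{12}(c^{(d)})\to-\gamma$, then*
$$\liminf_d I(c^{(d)})/d\ge w+\tfrac12w^2-o(w^2).$$

Proposition 2 is proved in Appendix B.

*Proof of Proposition 1.* We may assume that $d$ is even, since a coordinate can be deleted afterwards.

*One pair.* We use periodic copulas, as in [1]. Let
$$f(u)=1+2\beta\cos2\pi u+\tfrac43\beta^2\cos4\pi u,$$
where $\beta>0$ solves $\beta^2+\beta^4/9=2w+w^3$. For small $w$, the function $f$ is positive. The expansion $(1+y)\log(1+y)=y+y^2/2-y^3/6+y^4/12+O(|y|^5)$ gives
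$$I(f)=\beta^2+\big(\tfrac49-\tfrac23+\tfrac12\big)\beta^4+O(\beta^5)=2w+\tfrac23w^2+o(w^2). \tag{6}$$

For $s\in[0,1/2]$, the function $f_s(x,y)=f(x+y+s)$ is a symmetric copula density with information $I(f)$. By (2) and (3), its quadratic term is
$$q=-\frac2{\pi^2}\Big(\beta^2+\frac{\beta^4}9\Big)<\frac23-\gamma, \tag{7}$$
independently of $s$. Since $\int p(u)e^{2\pi\mathrm iu}du=\sqrt3/(\pi\mathrm i)$, its Kendall's τ is
$$\tau_s=-\frac{4\beta}{\pi^2}\cos2\pi s+O(\beta^2).$$
For small $w$ we therefore have $\tau_0<0<\tau_{1/2}$ and $|\tau_s|<1/2$ for all $s$.

*Joining the pairs.* Take $d/2$ independent pairs with density $f_s$, and put $A=\sum_i(2X_i-1)$. Multiply their joint density by $e^{-\kappa A^2/d}$ and normalize. Here $\kappa\in[0,\kappa_1]$, with $\kappa_1$ a constant chosen below.

By Jensen's inequality, the normalizing constant is bounded away from zero. Under the product law, the sum of the logarithms of the pair densities has standard deviation $O(\sqrt d)$. Hence the new density has information at most $\frac d2I(f)+O(\sqrt d)$.

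Changing one pair changes $e^{-\kappa A^2/d}$ by $O(d^{-1/2})$. Thus Kendall's τ within a pair converges to $\tau_s$, uniformly in $(s,\kappa)$. By symmetry, all correlations between different pairs are equal.

By (2), $S=A-A'+Y$ with $Y=\sum_ik(X_i,X_i')$. Under the product law, $(A,A',Y)/\sqrt d$ is a normalized sum of bounded independent vectors. Its components are centered and uncorrelated, with variances $v_s,v_s,\frac13+q$, where $2v_s+\frac13+q=1+\tau_s$. The tilt is a bounded continuous function of the first two components. The central limit theorem and the bounded fourth moments give, under the tilted law,
$$\frac{\mathbb ES^2}d\longrightarrow\frac{2v_s}{1+2\kappa v_s}+\frac13+q,$$
uniformly in $(s,\kappa)$.

At $\kappa=0$ this limit is $1+\tau_s>1-\gamma$. By (7), it is below $1-\gamma$ at $\kappa=\kappa_1$ for every $s$, provided that $\kappa_1$ is large. For large $d$, the Poincaré–Miranda theorem now gives a point $(s,\kappa)$ at which the correlation within a pair is $t_d$ and $\mathbb ES^2=d+d(d-1)t_d$. By (4), the remaining correlations also equal $t_d$. Lemma 1 and (6) finish the proof. ∎

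*Proof of Theorem 3.* Choose $\gamma_0$ so that, on $(2/3,\gamma_0)$, the bound in Proposition 1 is at most $w+0.4w^2$ and the bound in Proposition 2 is at least $w+0.45w^2$.

We use a classical fact [6, Theorem 5.2B]. For large $d$ and $1\le r\le d/4$, a subgroup of $S_d$ of index less than $\binom dr$ contains all even permutations that fix pointwise some set of fewer than $r$ points.

Fix a small $\varepsilon>0$. Suppose that, for infinitely many $d$, some solution has fewer than $\binom d{\lceil\varepsilon d\rceil}$ distinct images under coordinate permutations. Apply the fact to its stabilizer. After deleting two further coordinates to remove the parity restriction, we find an exchangeable marginal of dimension $\lfloor(1-2\varepsilon)d\rfloor$.

Proposition 2 applies to this marginal with $\gamma'=(1-2\varepsilon)\gamma$. If $w'$ is the corresponding value of $w$, we obtain
$$(1-2\varepsilon)(w'+0.45w'^2)\le w+0.4w^2.$$
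This is false for small $\varepsilon$. Hence, for large $d$, every solution has exponentially many distinct images, and each image is again a solution. ∎

### 3.5 Main result 4: uniqueness fails from dimension four

**Theorem 4.** *Let $d=4$ and $0<\varepsilon\le e^{-17}$. If all correlations equal $t=-(1-\varepsilon)/3$, then (P) has solutions, and none is exchangeable. Consequently, in every dimension $d\ge4$, some matrix $T$ has more than one solution.*

*Proof. Upper bound.* Put $t'=2t/(1+t)$, so that $-1+\varepsilon\le t'<0$. The anti-diagonal checkerboard copula of size $n=\lceil1/\varepsilon\rceil$ has $\tau=-1+1/n$ and information $\log n$. Mixing it with the uniform density gives a copula with $\tau=t'$ and information at most $\log(2/\varepsilon)$. Let $V\in[0,1]^4$ consist of two independent pairs with this copula.

Choose $b\in(0,1)$ with $b^2+(1-b)^2=1+t$. Let $(X_1,X_2,1-X_3,1-X_4)$ equal $bV$ with probability $b$, and $b\mathbf 1+(1-b)V$ otherwise. The marginals are uniform. We have $\tau_{12}=\tau_{34}=-t+(1+t)t'=t$, and the other four correlations also equal $t$. The information is at most
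$$3\log2+2\log(2/\varepsilon)<2\log(1/\varepsilon)+3.5. \tag{8}$$

*Lower bound under exchangeability.* By (4), $\mathbb ES^2=4\varepsilon$. Since $S$ is even, $\mathbb P(S\ne0)\le\varepsilon$. Suppose that $X$ is exchangeable. Outside an event of probability at most $24\varepsilon$, all 24 permutation sums of the matrix $a_{ij}=\operatorname{sgn}(X_i-X_j')$ then vanish.

Comparing permutations that differ by a transposition shows that $a_{ij}=u_i+v_j$. Since the entries take only two values, $u$ or $v$ is constant. Hence all coordinates of one sample lie between the two middle coordinates of the other.

Using order statistics, define
$$H(x)=(x_{(2)}-x_{(1)})+(x_{(4)}-x_{(3)})+|x_{(1)}+x_{(4)}-1|.$$
Let $N_0$ count the coordinates of $X'$ in $(X_{(1)},X_{(2)})\cup(X_{(3)},X_{(4)})$. Let $N_-$ and $N_+$ count those below $X_{(1)}$ and above $X_{(4)}$. The quantity $N_0+|N_--N_+|$ is at most 4, and it vanishes outside the exceptional event. Its conditional mean given $X$ is at least $4H(X)$. Therefore $\mathbb EH(X)\le24\varepsilon$.

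A linear change of variables on each of the 24 order simplices gives $\int e^{-\lambda H}\le48/\lambda^3$. Applying (1) with $\lambda=1/(8\varepsilon)$, we find
$$I(c)\ge3\log\frac1{8\varepsilon}-3-\log48>3\log(1/\varepsilon)-13.2.$$
This exceeds (8). So no solution is exchangeable, and permuting a solution produces another.

For $d>4$, prescribe zero for all additional correlations. Appending independent uniform coordinates to any four-dimensional solution gives a solution. ∎

## 4 The comparison between Kendall and Spearman constraints

Copulas with a given Spearman matrix form a convex set. The minimum information copula in that set is therefore unique whenever the minimum is finite, and it inherits every symmetry of the matrix.

Identity (3) explains why Kendall constraints behave differently. In matrix form it reads
$$T(c)=\tfrac23R(c)+\tfrac13E_d+(q_{ij}),\qquad q_{ii}=0.$$
If the $q_{ij}$ are negligible, fixing $T$ amounts to fixing the Spearman matrix $(3T-E_d)/2$. This matrix is positive semidefinite only when $\lambda_{\min}(T)\ge1/3$. Below that value, the quadratic terms must contribute. The next result shows that this affects every matrix with entries of order $1/d$, not only the equicorrelated ones.

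**Proposition 3.** *If $\max_{i\ne j}|t_{ij}|\le M/d$ and $\lambda_{\min}(T)\le1/3-\delta$, then every feasible copula satisfies $I(c)\ge a\sqrt d-1$, where $a=a(M,\delta)>0$.*

*Proof.* Let $v$ be a unit eigenvector for the least eigenvalue. Then $\frac23|v_i|\le|((T-E_d)v)_i|\le M/\sqrt d$. Since $R(c)$ is positive semidefinite,
$$\delta\le\sum_{i\ne j}|v_iv_jq_{ij}|\le\frac{9M^2}{2d}\sum_{i<j}\|c_{ij}-1\|_1^2.$$
By Lemma 3 in Appendix A, the last sum is $O((1+I(c))^2)$. ∎

| | Spearman matrix | Kendall matrix |
|---|---|---|
| Constraints | linear | quadratic |
| Unique whenever solvable | in every dimension | for $d=2$, but not for $d\ge4$ |
| Solution inherits the symmetries | always | not always |

## 5 Discussion

### 5.1 Relationship with other rank models

The shift by $E_d/3$ also appears in the Marčenko–Pastur law for sample Kendall matrices [2], where it comes from the same decomposition (2). Here it marks a transition in a population problem. Mean-field models of rankings that interact through Kendall's distance were studied by Koehler and Mossel [11]. In their setting the number of ranked items is finite, whereas a copula corresponds to a continuum of items.

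### 5.2 Further extensions

Several questions remain open. We have not determined whether every interior matrix has a unique solution when $d=3$. We expect Theorem 3 to hold for all $\gamma\in(2/3,1)$, but our proof covers only an interval next to the threshold, and we have not computed $\gamma_0$ or $d_0$. Paired copulas beat exchangeable ones on that interval, but we have not shown that the solutions themselves are paired. Finally, it would be useful to find the corresponding threshold for checkerboard copulas with a fixed grid size.

## Appendix A. Proof of Theorem 2

### A.1 Two estimates

The first lemma follows the standard decoupling proof of the Hanson–Wright inequality [16].

**Lemma 2.** *For $i<j$, let $f_{ij}(x_i,x_j)$ have mean zero in each argument. Let $F(x)$ be the symmetric matrix with these entries and zero diagonal. If $\|F(x)\|_{\rm op}\le1/12$ and $\sum_{i<j}f_{ij}^2\le a^2$ for all $x$, then*
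$$\int\exp\Big(\sum_{i<j}f_{ij}\Big)\le e^{64a^2}.$$

*Proof.* For a uniformly random subset $U$ of the indices,
$$\sum_{i<j}f_{ij}=2\,\mathbb E_U\sum_{i\in U,\,j\notin U}F_{ij}.$$
Apply Jensen's inequality. Then symmetrize with independent signs, first over $U$ and then over its complement. The integral is at most $\mathbb E\exp(8\,\epsilon^\top G\epsilon')$, where $G$ is the corresponding rectangular block of $F(x)$.

Since $\cosh u\le e^{u^2/2}$, we may replace the signs by standard normal variables. The resulting conditional expectation is $\prod_r(1-64s_r^2)^{-1/2}$, where the $s_r$ are the singular values of $G$. As $64s_r^2\le1/2$, this is at most $e^{64a^2}$. ∎

**Lemma 3.** *Let $c$ be a copula density with $\|c\|_{L^{1+\eta}}\le A$, where $\eta>0$. There is $K=K(\eta,A)$, independent of $d$, such that every copula density $\tilde c$ satisfies*
$$\sum_{i<j}\|\tilde c_{ij}-c_{ij}\|_1^2\le K(D+D^2),\qquad D=D(\tilde c\|c).$$

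*Proof.* Put $a_{ij}=\|\tilde c_{ij}-c_{ij}\|_1$ and $a^2=\sum_{i<j}a_{ij}^2$, and assume that $a>0$. Center $\operatorname{sgn}(\tilde c_{ij}-c_{ij})$ in both arguments, multiply by $a_{ij}/a$, and call the result $f_{ij}$. Then $|f_{ij}|\le4a_{ij}/a$. Because both densities have uniform marginals, $f=\sum f_{ij}$ satisfies $\int f(\tilde c-c)=a$.

Lemma 2 bounds $\int e^{\pm f/70}$. By Hölder's inequality, $\int e^{2s_0|f|}c\le K$ for some $s_0=s_0(\eta)>0$. Using $e^u\le1+u+u^2e^{|u|}$ and enlarging $K$, we get
$$\log\int e^{s(f-\int fc)}c\le Ks^2\qquad(0\le s\le s_0).$$
Now (1) gives $sa\le D+Ks^2$. Take $s=\min(\sqrt D,s_0)$. ∎

### A.2 The penalized problem

Fix $M'>0$ and $\delta'\in(0,1)$. Let $J$ be symmetric with zero diagonal and
$$|J_{ij}|\le M'/d,\qquad\lambda_{\max}(J)\le1-\delta'. \tag{9}$$
In this subsection all constants depend only on $M'$ and $\delta'$, and $d$ is large. Set $\theta=\frac32J$ and $Q=\sum_{i<j}J_{ij}p_ip_j$. By (3),
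$$\mathcal L_J(c):=I(c)-\sum_{i<j}\theta_{ij}\tau_{ij}(c)=I(c)-\int Qc-\sum_{i<j}\theta_{ij}q_{ij}.$$

**Step 1: $\int e^{(1+\eta)Q}=O(1)$ for $\eta=\delta'/4$.**

Split $J=J^++J^-+J^0$ according to whether the eigenvalues exceed $\varepsilon$, are below $-\varepsilon$, or lie in between. The Frobenius norm of $J$ is at most $M'$. Hence $J^+$ has bounded rank, and $J^++J^-$ has trace norm at most $M'^2/\varepsilon$. Since $J$ has zero diagonal, $\sum_i|J^0_{ii}|\le M'^2/\varepsilon$. Therefore
$$Q\le\tfrac12p^\top J^+p+\sum_{i<j}J^0_{ij}p_ip_j+O(1/\varepsilon).$$

Apply Hölder's inequality with exponents $1+\eta$ and $(1+\eta)/\eta$. For the first factor, note that $\int e^{sp(u)}du\le e^{s^2/2}$. Gaussian linearization then gives
$$\int e^{(1+\eta)^2p^\top J^+p/2}\le\det\big(E_d-(1+\eta)^2J^+\big)^{-1/2}.$$
This is bounded because $(1+\eta)^2(1-\delta')<1$. For the second factor, the matrix $(J^0_{ij}p_ip_j)_{i\ne j}$ has operator norm at most $6\varepsilon$ and bounded Frobenius norm. Lemma 2 applies once $\varepsilon$ is a sufficiently small constant.

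**Step 2: a stationary copula.**

Step 1, inequality (1), and Lemma 3 with reference density $1$ give
$$\mathcal L_J(c)\ge\frac{\eta}{1+\eta}I(c)-O(1)-O\Big(\frac{I(c)+I(c)^2}d\Big).$$
We can therefore choose a constant $L$ such that, for large $d$, $\mathcal L_J(c)>0$ whenever $I(c)=L$. Let $c$ minimize $\mathcal L_J$ over copula densities with $I\le L$. Since $\mathcal L_J(1)=0$, we have $I(c)<L$.

For any density $f$ of finite information, the copula of $(1-s)c+sf$ is admissible for small $s$. Lemma 1 and the convexity of $I$ then show that $c$ minimizes $I(f)-2\sum\theta_{ij}\int g_{ij}f$ over all densities $f$. Hence $c$ satisfies (5) and is smooth. Equivalently,
$$\log c=\text{const}+Q+8\sum_{i<j}\theta_{ij}(C_{ij}-x_ix_j).$$
The last sum is bounded in absolute value by $O(1/d)\sum\|c_{ij}-1\|_1$. This is $O(1)$ by the Cauchy–Schwarz inequality and Lemma 3. Since $\int e^Q\ge1$, we obtain $c=O(e^Q)$, and so
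$$\|c\|_{L^{1+\eta}}=O(1). \tag{10}$$

**Step 3: this minimizer is unique.**

Let $\tilde c$ be a copula density with $I(\tilde c)\le L$, and put $D=D(\tilde c\|c)$. Equation (5) cancels the linear terms in the difference of the objectives, leaving
$$\mathcal L_J(\tilde c)-\mathcal L_J(c)=D-\sum_{i<j}\theta_{ij}B(\tilde c_{ij}-c_{ij},\tilde c_{ij}-c_{ij}).$$
By (10) and Lemma 3, $\sum\|\tilde c_{ij}-c_{ij}\|_1^2=O(D+D^2)$. This sum is also $O(1)$, as we see by comparing both copulas with the uniform density. It is therefore $O(D)$, and
$$\mathcal L_J(\tilde c)-\mathcal L_J(c)\ge\big(1-O(1/d)\big)D. \tag{11}$$
Thus the minimizer is unique, and we denote it by $c^J$. Compactness and uniqueness imply that $J\mapsto T(c^J)$ is continuous.

**Step 4: its correlations.**

Expectations in this step are under $c=c^J$. From (5),
$$h_i:=\partial_i\log c=6\sum_{l\ne i}J_{il}(2\partial_iC_{il}-1),\qquad\partial_jh_i=12J_{ij}c_{ij}\quad(j\ne i).$$
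Since $0\le\partial_iC_{il}\le1$, we have $h_i=O(1)$. Changing two coordinates thus changes $c$ by a bounded factor. It follows that $c_{ij}=O(1)$ and $\partial_jh_i=O(1/d)$. Mixed derivatives of $\log c$ in three distinct variables vanish.

Under the uniform density and given $x_i$, the function $h_i$ is a sum of independent terms of size $O(1/d)$. Let $m_i(x_i)$ be its conditional mean. By Hoeffding's inequality, every fixed $L^r$ norm of $h_i-m_i$ is $O(d^{-1/2})$. By (10) and Hölder's inequality, the same holds under $c$. The uniform marginal gives $\mathbb E[h_i\mid x_i]=0$, so $m_i=-\mathbb E[h_i-m_i\mid x_i]$. Hence
$$\|h_i\|_{L^3(c)}=O(d^{-1/2}).$$

For distinct $i,j,l$, the product rule now gives
$$\int|\partial_i\partial_jc|=O(d^{-1}),\qquad\int|\partial_i\partial_j\partial_lc|=O(d^{-3/2}). \tag{12}$$
The first integral bounds every rectangular increment of $c_{ij}$. Averaging over the opposite corner of the rectangle yields $c_{ij}=1+O(1/d)$ uniformly. Consequently $\rho_{ij}=O(1/d)$, $q_{ij}=O(d^{-2})$, and
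$$h_i=\sum_{l\ne i}J_{il}\big(2\sqrt3\,p_l+e_{il}(x_i,x_l)\big),\qquad e_{il}=O(1/d).$$

Put $b_i=\sqrt3x_i(1-x_i)$, so that $\partial_ib_i=-p_i$. If $G$ does not depend on $x_i$, integration by parts gives $\mathbb E[p_iG]=\mathbb E[b_iGh_i]$. Thus, for $i\ne j$,
$$\rho_{ij}=\sum_{l\ne i}J_{il}\,\mathbb E\big[b_ip_j(2\sqrt3\,p_l+e_{il})\big].$$

For $l=j$, the expectation is $1+O(1/d)$, since $2\sqrt3\,b_i$ has mean one. For $l\ne j$, integration by parts in $x_j$ gives $\mathbb E[b_ie_{il}p_j]=O(d^{-3/2})$. Also, the three factors of $(2\sqrt3\,b_i-1)p_jp_l$ have primitives that vanish at both endpoints. Three integrations by parts and (12) show that its expectation is $O(d^{-3/2})$.

We conclude that $\rho_{ij}=(JR(c))_{ij}+O(d^{-3/2})$. In matrix form,
$$(E_d-J)R(c^J)=E_d+Z,\qquad Z_{ii}=O(d^{-1}),\quad Z_{ij}=O(d^{-3/2})\ (i\ne j). \tag{13}$$

### A.3 Matching the prescribed matrix

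We use one elementary observation. Suppose that $N$ has entries $O(1/d)$ and that $(E_d+N)^{-1}$ has bounded operator norm. Then
$$(E_d+N)^{-1}-E_d=-N+N(E_d+N)^{-1}N$$
also has entries $O(1/d)$.

Let $\mathcal B$ be the set of symmetric matrices $R$ with unit diagonal and $|R_{ij}-\frac32t_{ij}|\le d^{-5/4}$ for $i\ne j$. For large $d$, the hypotheses of Theorem 2 place their eigenvalues in $[\delta,2+2M]$.

For $R\in\mathcal B$, write $E_d-R^{-1}=J+\Lambda$, where $\Lambda$ is the diagonal part. By the observation, all entries are $O(1/d)$. Hence $J$ satisfies (9), with $M'$ and $\delta'$ depending only on $M$ and $\delta$.

Since $(E_d-J)R=E_d+\Lambda R$, equation (13) gives
$$R(c^J)-R=(E_d-J)^{-1}(Z-\Lambda R).$$
By the observation again, its off-diagonal entries are $O(d^{-3/2})$. Together with (3) and $q_{ij}=O(d^{-2})$, this gives
$$\tfrac32\tau_{ij}(c^J)=R_{ij}+O(d^{-3/2})\qquad(i\ne j).$$

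The continuous map $R\mapsto R-\frac32(T(c^J)-T)$ therefore sends $\mathcal B$ into itself. At a Brouwer fixed point, $T(c^J)=T$. If $\tilde c$ is feasible for (P) and $I(\tilde c)\le I(c^J)<L$, then (11) forces $\tilde c=c^J$. This proves Theorem 2, with $K=L$. ∎

## Appendix B. Proof of Proposition 2

### B.1 An entropy inequality on the circle

For a density $\nu$ on $[0,1]$ with finite information, define
$$z_m=\int e^{2\pi\mathrm imu}\nu(u)\,du,\qquad W=\sum_{m\ge1}\frac{|z_m|^2}{m^2},\qquad N=\sum_{m\ge2}\frac{|z_m|^2}m,\qquad\Delta=I(\nu)-W.$$

**Lemma 4.** *There is an absolute constant $K$ such that*
$$N\le2\Delta,\qquad|z_2-z_1^2|^2\le2\Delta+K\Delta^{5/4}.$$

*Proof.* We use test functions $\varphi=2\operatorname{Re}\sum_{m\ge1}\bar a_me^{2\pi\mathrm imu}$ in (1). The Lebedev–Milin inequality (see [14]) states that
$$\log\int e^\varphi\le\sum_{m\ge1}m|a_m|^2.$$
Taking $a_m=z_m/m$ for finitely many $m$ and passing to the limit gives $I(\nu)\ge\sum|z_m|^2/m$. Hence $N\le2\Delta$.

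Next take only $a_1=z_1$, and put $r=|z_1|\le1$. Then
$$\int e^\varphi=\sum_{n\ge0}\frac{r^{2n}}{n!^2}\le e^{r^2}-\frac{r^4}4,$$
so $I(\nu)\ge r^2+r^4/12$. Since $W\le r^2+N/2$, it follows that $r^4\le24\Delta$.

The second assertion is trivial for $\Delta\ge1$, so assume that $\Delta<1$. Choose
$$a_1=z_1,\qquad a_2=z_2-\tfrac12z_1^2,\qquad a_m=z_m/m^2\quad(m\ge3).$$
In the supremum norm, the first harmonic of $\varphi$ is $O(\Delta^{1/4})$ and the remainder is $O(\Delta^{1/2})$. Expanding the exponential to fourth order and using orthogonality gives
$$\log\int e^\varphi=\sum_m|a_m|^2+\operatorname{Re}(a_1^2\bar a_2)-\tfrac14|a_1|^4+O(\Delta^{5/4}).$$
By (1),
$$I(\nu)\ge|z_1|^2+|z_2-\tfrac12z_1^2|^2+\tfrac14|z_1|^4+\sum_{m\ge3}\frac{|z_m|^2}{m^2}-O(\Delta^{5/4}).$$
The second and third terms add up to $\frac12|z_2-z_1^2|^2+\frac12|z_2|^2$. Subtracting $W$ proves the assertion. ∎

### B.2 The empirical distribution of the coordinates

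Pass to a subsequence along which $I(c^{(d)})/d$ tends to its lower limit $I_*$, which we may assume is finite. By compactness, we may also assume that the random measure $\nu_d=d^{-1}\sum_i\delta_{X_i}$ converges in law to a random probability measure $\nu$. Both have the uniform distribution as their mean.

Let $\varphi_1,\dots,\varphi_n$ be continuous functions with $\int e^{\varphi_j}=1$. Under the uniform density on the cube, $\exp(d\max_j\int\varphi_j\,d\nu_d)$ has mean at most $n$. Applying (1) and letting $d\to\infty$ gives
$$I_*\ge\mathbb E\max_j\int\varphi_j\,d\nu.$$
Let the $\varphi_j$ run through a countable dense family that includes zero. Monotone convergence shows that $\nu$ almost surely has a density and that
$$I_*\ge\mathbb EI(\nu). \tag{14}$$

By exchangeability, $S$ has the same law as $\sum_i\operatorname{sgn}(X_i-X'_{\pi(i)})$, where $\pi$ is an independent uniform permutation. Given $X$ and $X'$, this sum has mean $d\,s(\nu_d,\nu_d')$, where
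$$s(\nu,\nu')=\iint\operatorname{sgn}(u-u')\,d\nu\,d\nu'.$$
Its conditional variance is $(d-1)^{-1}$ times the sum of squares of the doubly centered sign matrix [8]. Write this variance as $d^2V_d/(d-1)$. If $F_d$ is the distribution function of $\nu_d$, expanding the squares gives
$$\mathbb EV_d=1-2\,\mathbb E\int_0^1(2F_d-1)^2du+\mathbb E\,s(\nu_d,\nu_d')^2.$$
By (4),
$$d\,\mathbb E\,s(\nu_d,\nu_d')^2+\mathbb EV_d\le1-\gamma+o(1).$$

Both terms on the left are non-negative, and $s$ is continuous at pairs of atomless measures. Let $F$ be the distribution function of $\nu$. Passing to the limit and using $\mathbb EF(u)=u$, we obtain
$$s(\nu,\nu')=0\ \text{ a.s.},\qquad8\,\mathbb E\int_0^1(F(u)-u)^2du\ge\gamma-\tfrac23.$$

Averaging the first identity over $\nu'$ shows that $\nu$ has mean $1/2$, that is, $\int(F(u)-u)\,du=0$. Parseval's identity then gives $\int(F(u)-u)^2du=W/(2\pi^2)$. Together with (2), this yields
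$$\mathbb EW\ge w,\qquad\sum_{m\ge1}\frac{\operatorname{Im}(z_m\bar z_m')}m=0\ \text{ a.s.} \tag{15}$$

### B.3 Conclusion

By (14) and (15), $I_*\ge w+\mathbb E\Delta$. If $I_*>w+w^2$, there is nothing to prove. Otherwise $\mathbb E\Delta\le w^2$, and Lemma 4 gives
$$\mathbb EN\le2w^2,\qquad\mathbb E|z_1|^2=w+O(w^2).$$

By (15) and the Cauchy–Schwarz inequality, $(\operatorname{Im}z_1\bar z_1')^2\le NN'$. Therefore
$$(\mathbb E|z_1|^2)^2-|\mathbb Ez_1^2|^2=2\,\mathbb E(\operatorname{Im}z_1\bar z_1')^2\le8w^4.$$
The mean of $\nu$ is uniform, so $\mathbb Ez_2=0$. It follows that
$$\mathbb E|z_2-z_1^2|\ge|\mathbb Ez_1^2|\ge w-O(w^2).$$

On the event $\Delta\le\sqrt w$, Lemma 4 gives $|z_2-z_1^2|\le(1+o(1))\sqrt{2\Delta}$. The complementary event has probability at most $w^{3/2}$, and $|z_2-z_1^2|\le2$ always. Hence
$$w-O(w^2)\le(1+o(1))\sqrt{2\,\mathbb E\Delta}+2w^{3/2}.$$
Thus $\mathbb E\Delta\ge\frac12w^2-o(w^2)$, which proves Proposition 2. ∎
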